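# Minimal order of smooth protocols for uniform output consensus of passive agents with unknown control direction matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study heterogeneous nonlinear agents with $p$ inputs and $p$ outputs that are passive, with proper storage functions, up to unknown invertible input matrices. All agents run the same smooth protocol, which reads the agent's output and its weighted disagreement with its neighbors, and is idle when that disagreement vanishes. Consensus is required on every strongly connected digraph, with bounds on the stored energy, the controller state and the integrated squared disagreement that do not depend on the agents' vector fields. We prove that the least number of controller states per agent is $p^2$ for odd $p$ and $p^2+1$ for even $p$. It is $p^2$ if $p\ge2$ and the determinants are known to be positive. It is still $p^2-1$ if the matrices are known to lie in an arbitrarily small ball around the identity. Adaptive diffusive couplings attain all these minima.

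## 1 Introduction

Consensus is a basic task in multi-agent control, and passivity is one of the few tools that solve it for nonlinear agents with different and unknown models. Diffusive coupling synchronizes the outputs of passive agents on balanced graphs [2] and on all strongly connected digraphs [3]; see also [4]. This coupling needs no internal state and is idle when the agents agree. On a given graph, it bounds the stored energy and the integrated squared disagreement by the initial energy alone. These properties hold for any number $p$ of inputs.

They rely, however, on known control directions. Following Nussbaum [5], unknown directions were treated in [6] when all signs agree, and in [7] for single integrators with arbitrary signs. Tang [1] showed that one adaptive state per agent suffices for single-input agents that are passive up to an unknown scalar. Later work covers switching topologies [8] and higher-order uncertain agents [9]. In these results each unknown direction is a sign.

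For a multivariable agent the direction is a matrix. A single plant can then be stabilized by searching through a countable family of gains [10, 11], and a positive determinant simplifies the design when $p=2$ [12]. Other designs use hysteresis switching [13], a definiteness-type condition [14], excitation [15], or a discrete-time linear model [16]. A search succeeds because any gain near a good one is also good. Diffusive coupling lacks this property: an arbitrarily small misalignment can destabilize two lossless agents (Section 5).

It is therefore natural to ask whether the theorem of [1] has a multivariable counterpart, and how many adaptive states it needs. The classical necessary condition [17] compares an adaptive controller with a controller for the known plant. It gives no information here, since the latter is static.

We answer both questions for smooth protocols that are identical for all agents, idle at agreement, and give uniform bounds of the kind described above. The precise requirements are in Section 3. There are two contributions.

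- We construct adaptive diffusive couplings that synchronize passive agents with proper storage functions and arbitrary invertible direction matrices on every strongly connected digraph.
- We prove matching lower bounds for all protocols in this class, whether or not they are diffusive or of Nussbaum type. The resulting minimal orders, which to our knowledge are new for every $p\ge2$, are as follows.

| Knowledge of the direction matrices | States per agent |
|---|---|
| in a ball around $I$ of any radius in $(0,1/2]$ | $p^2-1$ |
| positive determinant, $p\ge2$ | $p^2$ |
| invertible, $p$ odd | $p^2$ |
| invertible, $p$ even | $p^2+1$ |

Thus almost the whole cost arises as soon as the matrices are not known exactly. The extra state in even dimension comes from a topological obstruction.

Sections 2 and 3 give the preliminaries and the problem. Section 4 contains the protocols and the lower bounds. Examples and conclusions follow in Sections 5 and 6.

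Notations: $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$, so that $\langle B,yu^{\mathrm T}\rangle=y^{\mathrm T}Bu$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\sigma_{\min}$ for the least singular value, and $e_1,\dots,e_p$ for the standard basis. $GL(p)$ and $GL^+(p)$ consist of the real $p\times p$ matrices with nonzero and positive determinant, respectively. Smooth means $C^\infty$. Piecewise constant signals have finitely many pieces on bounded intervals.

## 2 Preliminaries

A weighted digraph on $\{1,\dots,N\}$ is given by numbers $a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ receives the output of agent $j$. Let $L$ be its Laplacian, and for $y_1,\dots,y_N\in\mathbb R^p$ put
$$\xi_i=\sum_j a_{ij}(y_i-y_j).$$
If the digraph is strongly connected, there is a positive vector $w$ with $w^{\mathrm T}L=0$. Since $2y_i^{\mathrm T}(y_i-y_j)=|y_i-y_j|^2+|y_i|^2-|y_j|^2$, we obtain, as in [3],
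$$\sum_i w_i\,y_i^{\mathrm T}\xi_i=\frac12\sum_{i,j}w_ia_{ij}|y_i-y_j|^2. \tag{1}$$

Consider a system $\dot x=f(x,u)$, $y=h(x)$, with $u,y\in\mathbb R^p$ and $f,h$ locally Lipschitz. We call it *passive with direction* $B\in GL(p)$ if some continuously differentiable, proper function $V\ge0$ satisfies
$$\nabla V(x)^{\mathrm T}f(x,u)\le h(x)^{\mathrm T}Bu\qquad\text{for all }x,u. \tag{2}$$
For $p=1$ this is the class of [1]. We have added properness (compact sublevel sets), which is needed to pass from bounded energy to bounded states.

Besides Barbalat's lemma, we use two standard facts.

*Averaging* (see [18, Ch. 10]). Let $g_1,\dots,g_m$ be bounded, globally Lipschitz vector fields, applied cyclically, each for a time $\eta$. As $\eta\to0$, the resulting curve converges uniformly on bounded intervals to the solution of $\dot z=\frac1m\sum_l g_l(z)$.

*Orbit theorem* [19]. Given a family of smooth vector fields, the points reachable from a fixed point by finitely many of their flows, forward or backward, form a connected immersed submanifold $\mathcal O$. The fields are tangent to $\mathcal O$, and their flows carry tangent spaces of $\mathcal O$ onto tangent spaces of $\mathcal O$.

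## 3 Problem Formulation

Consider agents $\dot x_i=f_i(x_i,u_i)$, $y_i=h_i(x_i)$, $i=1,\dots,N$. Agent $i$ is passive with storage function $V_i$ and an unknown direction $B_i$ in a known set $\Omega\subset GL(p)$. A *protocol of order $q$* is a law
$$u_i=U(\zeta_i,y_i,\xi_i),\qquad \dot\zeta_i=F(\zeta_i,y_i,\xi_i),\qquad \zeta_i\in\mathbb R^q, \tag{3}$$
where $U$ and $F$ are smooth, are the same for all agents, and vanish whenever $\xi_i=0$.

**Definition 1.** The protocol achieves *uniform output consensus for $\Omega$* if, for every strongly connected digraph, all $B_1,\dots,B_N\in\Omega$ and every $c>0$, there is a constant $C$ with the following property. For all agents that are passive with these directions, and all initial states with $V_i(x_i(0))\le c$ and $|\zeta_i(0)|\le c$, the solution exists on $[0,\infty)$, satisfies $y_i-y_j\to0$, and obeys
$$V_i(x_i(t))\le C,\qquad |\zeta_i(t)|\le C,\qquad \int_0^\infty|y_i-y_j|^2\,dt\le C \tag{4}$$
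for all $i,j,t$. The least order of such a protocol is denoted by $q^*(\Omega)$.

**Remark 1.** The constant $C$ may depend on the graph, the directions and $c$, but not on $f_i$, $h_i$ or $V_i$. Existing passivity proofs give exactly this. The coupling $u_i=-\xi_i$ satisfies Definition 1 for $\Omega=\{I\}$ with $q=0$. The proof in [1], combined with (1), shows that $u_i=-k_i^2\sin(k_i)\xi_i$, $\dot k_i=y_i\xi_i$ satisfies it for $GL(1)$ with $q=1$.

## 4 Main Results

We first construct three protocols and then show that their orders cannot be reduced. The first two have the form
$$u_i=K(M_i,k_i)\xi_i,\qquad \dot M_i=y_iu_i^{\mathrm T},\qquad \dot k_i=y_i^{\mathrm T}\xi_i, \tag{5}$$
with $M_i\in\mathbb R^{p\times p}$ and $k_i\in\mathbb R$. Put $r=(1+|M|^2+k^2)^{1/2}$. Along (5), any smooth function $H(M,k)$ satisfies
$$\dot H=y^{\mathrm T}\big((\nabla_MH)K+(\partial_kH)I\big)\xi. \tag{6}$$
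Hence the gain $K=-(\partial_kH)(\nabla_MH)^{-1}$ conserves $H$, whatever the signals $y$ and $\xi$ are.

**Protocol A (order $p^2+1$).** Let $(A_n)_{n\ge4}$ be dense in $\{A:\sigma_{\min}(A)>2\}$. Let $\chi_n:\mathbb R\to[0,1]$ be smooth, supported in $(n!,(n+1)!)$, and equal to $1$ on $[2\,n!,(n+1)!/2]$. Use (5) with
$$K(M,k)=-\sum_{n\ge4}\chi_n(r)\,k\,(rA_n+M)^{-1}.$$
At most one term is nonzero, and $\sigma_{\min}(rA_n+M)\ge r$. So $K$ is smooth and $\|K\|\le1$.

**Protocol B (order $p^2$).** In the connected manifold $SO(p)\times\{\Sigma=\Sigma^{\mathrm T}\succ4I\}\times(-1,1)$, choose a smooth curve $(R(r),\Sigma(r),\epsilon(r))$, $r\ge1$, every tail of which is dense. Put $A=R\Sigma$. Since $\int_1^\infty dr/r=\infty$, the curve can be parametrized so slowly that $r(|A'|+|\Sigma'|+|\epsilon'|)\le1$. Define
$$H=\langle A(r),M\rangle+\epsilon(r)\,r,\qquad \gamma=\epsilon+r\epsilon'+\langle A',M\rangle .$$
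Then $|\gamma|\le2$, $\nabla_MH=A+\gamma M/r$ and $\partial_kH=\gamma k/r$. The gain
$$K=-\gamma k\,(rA+\gamma M)^{-1}$$
is smooth, satisfies $\|K\|\le1$, and conserves $H$. We run (5) on the closed invariant set $Z=\{H=0\}$.

This set is diffeomorphic to $\mathbb R^{p^2}$. Indeed, $(M,k)\mapsto(\tilde M,k)=(R(r)^{\mathrm T}M,k)$ is a diffeomorphism that preserves $r$. In these coordinates $H=\langle\Sigma(r),\tilde M\rangle+\epsilon(r)r$, so $\partial H/\partial\tilde M_{11}\ge\Sigma_{11}-2\ge2$. Thus $Z$ is a smooth graph over the other $p^2$ coordinates, which we take as $\zeta$.

**Protocol C (order $p^2-1$).** The state is a trace-free matrix $Y_i$. With $\rho_i=(1+|Y_i|^2)^{1/2}$, let
$$u_i=-(I+Y_i/\rho_i)^{-1}\xi_i,\qquad \dot Y_i=y_iu_i^{\mathrm T}-\tfrac1p(y_i^{\mathrm T}u_i)I .$$
It is intended for the open cone
$$\Omega_0=\{\beta(I+\Delta):\ \beta>0,\ \operatorname{tr}\Delta=0,\ |\Delta|<1\},$$
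which contains the ball $|B-I|<1/2$.

**Theorem 1.** *Uniform output consensus is achieved*

*(a) by Protocol A for $GL(p)$;*

*(b) by Protocol B for $GL^+(p)$, and for $GL(p)$ when $p$ is odd;*

*(c) by Protocol C for $\Omega_0$.*

*In (a) and (b), the bounds on $V_i$ and $\zeta_i$ depend only on $B_i$ and $c$, and hold on every digraph.*

**Proof**: We work on the maximal interval of existence.

*Step 1: boundedness in (a) and (b).* Fix an agent and drop its index. By (2) and (5),
$$0\le V(x(t))\le V(x(0))+\langle B,M(t)-M(0)\rangle. \tag{7}$$
Hence $r(0)\le c_1$ and $\langle B,M(t)\rangle\ge-c_1$, where $c_1$ depends only on $B$ and $c$.

For Protocol A, put $\mu=3/\sigma_{\min}(B)$. Infinitely many $n$ satisfy $|A_n-\mu B|\le1/2$. For these $n$, the function $H_n=\langle A_n,M\rangle+r$ obeys
$$r/2-\mu c_1\le H_n\le(\mu|B|+3/2)\,r \tag{8}$$
along the solution. Fix such an $n$ with
$$2\,n!>c_1,\qquad (n+1)!/4-\mu c_1>(2\mu|B|+3)\,n!.$$
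Suppose $r$ first reaches $(n+1)!/2$ at time $t_2$, and let $t_1$ be the last earlier time at which $r=2\,n!$. On $[t_1,t_2]$ we have $\chi_n=1$, so $H_n$ is constant by (6). But (8) gives $H_n(t_2)>H_n(t_1)$. Therefore $r<(n+1)!/2$ throughout.

For Protocol B, put $\sigma=\operatorname{sgn}\det B$ and $\mu=5/\sigma_{\min}(B)$. In both cases of (b), $\det(\sigma B)>0$. By polar decomposition and density, there are arbitrarily large $r_*$ with
$$|A(r_*)-\mu\sigma B|\le1/8,\qquad |\epsilon(r_*)-\sigma/2|\le1/8.$$
At any point of $Z$ with $r=r_*$,
$$0=\sigma H\ge\mu\langle B,M\rangle+r_*/4 .$$
If $r_*>\max\{c_1,4\mu c_1\}$, the solution therefore never reaches $r=r_*$.

In both cases $r$ is bounded in terms of $B$ and $c$, and by (7) so is $V$. Since $V$ is proper, all states are bounded and the solution is global.

*Step 2: consensus in (a) and (b).* Integrating (1) gives
$$\frac12\sum_{i,j}w_ia_{ij}\int_0^t|y_i-y_j|^2=\sum_iw_i\big(k_i(t)-k_i(0)\big).$$
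This proves the last bound in (4) for edges, and strong connectivity extends it to all pairs. The states and inputs are bounded, so each $y_i$ is Lipschitz in $t$. Barbalat's lemma gives $y_i-y_j\to0$.

*Step 3: part (c).* Write $B_i=\beta_i(I+\Delta_i)$ and set
$$W_i=V_i/\beta_i+\rho_i-\langle\Delta_i,Y_i\rangle\ \ge\ V_i/\beta_i+(1-|\Delta_i|)\rho_i .$$
Since $Y_i$ and $\Delta_i$ are trace-free,
$$\dot W_i\le y_i^{\mathrm T}(I+Y_i/\rho_i)u_i=-y_i^{\mathrm T}\xi_i.$$
Summing with the weights $w_i$ and using (1) gives (4). Convergence follows as in Step 2. ∎

**Remark 2.** A scalar Nussbaum gain $-\mathcal N(k)$ is the case $H=M+\int_0^k\mathcal N$ of (6), and the agent-by-agent argument in Step 1 follows [1]. The dense search is the idea of [11]. The terms $A_n+M/r$ and $I+Y/\rho$ are non-Euclidean gradient estimates of a multiple of $B$, of the kind studied in [20]. They absorb the misalignment that a search leaves.

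The leader-following result of [1] extends as well.

**Corollary 1.** *Add a leader with output $y_0=0$, and add $a_{i0}y_i$ to $\xi_i$. Suppose there is a directed path from the leader to every agent. Then, in each case of Theorem 1, all states are bounded and $y_i\to0$.*

**Proof**: The matrix $L+\operatorname{diag}\{a_{10},\dots,a_{N0}\}$ is a nonsingular M-matrix. So there are $w_i>0$ with $\sum_iw_iy_i^{\mathrm T}\xi_i\ge\sum_i|y_i|^2$ [21, Ch. 6]. Use this inequality in place of (1). ∎

We now turn to the lower bounds. In the next two lemmas, (3) is any protocol that achieves uniform output consensus for a nonempty set $\Omega$. The first lemma lets us prescribe the outputs freely, provided no agent runs out of energy.

**Lemma 1.** *Fix a strongly connected digraph, $B_i\in\Omega$ and $c>0$. There is a constant $C$, independent of $T$, with the following property. Let $y_1,\dots,y_N$ be piecewise constant on $[0,T]$, and let $\zeta_i,u_i$ satisfy (3) on $[0,T]$ with $|\zeta_i(0)|\le c$. If*
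$$E_i(t):=\int_0^ty_i^{\mathrm T}B_iu_i\ge-c\qquad\text{for all }i,t,$$
*then $|\zeta_i(t)|$, $E_i(t)$ and $\int_0^T|y_i-y_j|^2$ are at most $C$.*

**Proof**: Approximate the $y_i$ in $L^1$ by uniformly bounded smooth signals $\hat y_i:\mathbb R\to\mathbb R^p$. By Gronwall's inequality, the corresponding $\zeta_i$ and $E_i$ converge uniformly on $[0,T]$. It thus suffices to treat smooth signals with $E_i\ge-c-1$.

Let $\phi$ be smooth with $\phi(v)=1/v$ for $v\ge1$. Take agent $i$ to be
$$\dot\tau=\frac{v\phi(v)}T,\qquad \dot v=\phi(v)\Big(\hat y_i(T\tau)^{\mathrm T}B_iu-\frac\tau T\Big),\qquad y=v\phi(v)\,\hat y_i(T\tau).$$
It satisfies (2) with equality for $V=(\tau^2+v^2)/2$. The functions
$$\tau=t/T,\qquad v=\big(2(c+3+E_i(t))-\tau^2\big)^{1/2}>1$$
solve the closed loop on $[0,T]$, with output $\hat y_i$ and $V=c+3+E_i$. Now apply Definition 1 with $c+3$ in place of $c$. ∎

Next we extract the bilinear part of the protocol. For $G\in\mathbb R^{p\times p}$, define
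$$K(\zeta)=\frac{\partial U}{\partial\xi}(\zeta,0,0),\qquad X_G(\zeta)=\sum_{l,m=1}^pG_{lm}\frac{\partial^2F}{\partial y^l\partial\xi^m}(\zeta,0,0),$$
where $y^l$ and $\xi^m$ denote components. A *path* is a solution of
$$\dot\zeta=X_G(\zeta),\qquad \dot M=GK(\zeta)^{\mathrm T} \tag{9}$$
with a piecewise constant matrix input $G$. Since (9) is linear in $G$, a path can be run backward or at any speed.

**Lemma 2.** *Fix $B_1,\dots,B_n\in\Omega$ and $c>0$. There is a constant $C$, independent of $T$, with the following property. Suppose $n$ paths on $[0,T]$ satisfy*
$$|\zeta_j(0)|\le c,\qquad E_j(s):=\langle B_j,M_j(s)-M_j(0)\rangle\ge-c,$$
*and that $Q(s)=\sum_jG_j(s)$ is symmetric positive semidefinite for all $s$. Then $|\zeta_j(s)|$, $E_j(s)$ and $\int_0^T\operatorname{tr}Q$ are at most $C$.*

**Proof**: Add two agents, $n+1$ and $n+2$, with direction $B_1$ and $\zeta(0)=0$. Use the complete graph with weights $1/(n+2)$. Then $y_i=\bar y+\xi_i$, where $\bar y$ is the mean output. We may therefore prescribe $\bar y$ and the $\xi_i$, subject only to $\sum_i\xi_i=0$.

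Let $C$ be given by Lemma 1 for this network and $c+1$. Choose $\rho>\max\{C,c+1\}$ so that the given paths lie in $|\zeta|<\rho$. Multiply $U$ and $F$ by a smooth, compactly supported function of $\zeta$ that equals $1$ on $|\zeta|\le\rho$. This does not change the given paths. Since $U$ and $F$ vanish at $\xi=0$, for small $y,\xi$ we have, uniformly in $\zeta$,
$$\begin{aligned}F&=\partial_\xi F(\zeta,0,0)\,\xi+X_{y\xi^{\mathrm T}}(\zeta)+O(|y|^2|\xi|+|\xi|^2),\\ yU^{\mathrm T}&=y\xi^{\mathrm T}K(\zeta)^{\mathrm T}+O\big(|y||\xi|(|y|+|\xi|)\big).\end{aligned} \tag{10}$$

On an interval where all $G_j$ are constant, write $Q=2\sum_{l=1}^pd_ld_l^{\mathrm T}$. For small $\delta>0$, $l=1,\dots,p$ and $\sigma=\pm1$, define $4p$ configurations:

| Type | $\bar y$ | $\xi_j$, $j\le n$ | $\xi_{n+1}$ | $\xi_{n+2}$ |
|---|---|---|---|---|
| I | $\sigma\delta e_l$ | $\sigma\delta^3G_j^{\mathrm T}e_l$ | $-\sigma\delta^3Qe_l$ | $0$ |
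| II | $\sigma\delta^2d_l$ | $0$ | $\bar y$ | $-\bar y$ |

Sum (10) over these configurations. The terms $\partial_\xi F(\zeta,0,0)\xi$ cancel between $\sigma=\pm1$, and we obtain the following.

- For $j\le n$, the sums of $F$ and $yU^{\mathrm T}$ are $2\delta^4X_{G_j}+O(\delta^5)$ and $2\delta^4G_jK^{\mathrm T}+O(\delta^5)$.
- For agent $n+1$, the sum of $yU^{\mathrm T}$ is $2\delta^4(-Q+Q)K^{\mathrm T}+O(\delta^5)=O(\delta^5)$.
- For agent $n+2$, $yU^{\mathrm T}=0$, since $\xi=0$ or $y=0$ in each configuration.
- The sum of $|y_{n+1}-y_{n+2}|^2$ is at least $4\delta^4\operatorname{tr}Q$.

Cycle through the configurations, each for a time $\eta$, and use the slow time $s=\delta^4t/(2p)$. Let first $\eta\to0$ and then $\delta\to0$. By averaging and Gronwall's inequality, $(\zeta_j,E_j)$ converges uniformly to its value on the $j$th path for $j\le n$. Moreover, $E_{n+1}$ and $E_{n+2}$ tend uniformly to zero, and the lower limit of $\int|y_{n+1}-y_{n+2}|^2dt$ is at least $2\int_0^T\operatorname{tr}Q$.

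In particular, eventually all $E_i\ge-c-1$. The trajectory solves the unmodified law (3) until some $|\zeta_i|$ reaches $\rho$, and Lemma 1 shows that this never happens. So Lemma 1 applies on the whole interval, and its bounds pass to the limit. ∎

**Theorem 2.** *For protocols (3) and uniform output consensus in the sense of Definition 1:*

*(a) $q^*(GL(p))=p^2$ for odd $p$, and $q^*(GL(p))=p^2+1$ for even $p$;*

*(b) $q^*(GL^+(p))=p^2$ for $p\ge2$;*

*(c) $q^*(\Omega)\ge p^2-1$ for every nonempty open $\Omega\subset GL(p)$, with equality if $\Omega\subset\Omega_0$.*

**Proof**: Theorem 1 gives the upper bounds. For the lower bounds, take a protocol of order $q$ that achieves uniform output consensus for $\Omega$. Call $\zeta$ *reachable* if some path leads from $0$ to $\zeta$.

*Step 1: for each $B\in\Omega$, there is a reachable $\zeta$ with $b^{\mathrm T}BK(\zeta)b<0$ for all $b\ne0$.*

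Suppose not, and let $C$ be given by Lemma 2 for $n=1$, $B$ and $c=1$. Start at $\zeta=0$. At times $0,\eta,2\eta,\dots$, choose a unit vector $b$ with $b^{\mathrm T}BK(\zeta)b\ge0$, and hold $G=bb^{\mathrm T}$. While $|\zeta|\le C+1$, we have
$$\dot E=b^{\mathrm T}BK(\zeta)b\ge-\ell\eta,$$
with $\ell$ independent of $\eta$. Choose $\eta$ so that $\ell\eta(C+1)\le1$. Lemma 2 then keeps $|\zeta|\le C$ up to time $C+1$, and gives $C+1=\int_0^{C+1}\operatorname{tr}G\le C$, a contradiction.

At the point just found, $-BK$ has no real eigenvalue in $(-\infty,0]$. Hence
$$\det(-BK(\zeta))>0. \tag{11}$$

*Step 2: increments of $M$ around loops.*

A *loop* is a path that starts and ends at $\zeta=0$. Write $D$ for its increment of $M$, and $\Theta=\int G$. The increments $D$ of all loops form an additive group.

After rescaling, a loop consists of $m$ pieces of unit duration. Let $m$ copies run around it periodically, one starting at the beginning of each piece. At every time each piece is occupied by one copy, so the inputs add up to $\Theta$. We call this family a *carousel*. When it runs at speed $\alpha\in\mathbb R$, its inputs add up to $\alpha\Theta$.

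We claim that no loop satisfies
$$\langle B,D\rangle>0>\langle B',D\rangle\qquad\text{with }B,B'\in\Omega. \tag{12}$$
Otherwise, run one carousel at speed $1$ with direction $B$, and another at speed $-1$ with direction $B'$. Then $Q=0$, while every $E_j$ is bounded below and tends to $+\infty$. This contradicts Lemma 2.

In cases (a) and (b), every nonzero linear functional takes both signs on $\Omega$. For $GL(p)$ this follows from density. For $GL^+(p)$ with $p\ge2$, the functional is nonzero at some $B$ in this open set, and the average of $RB$ over $R\in SO(p)$ is zero. So in these cases $D=0$ for every loop.

In case (c), all increments lie on one line. Indeed, suppose two of them are independent, and fix $B_0\in\Omega$. Their span contains a nonzero $D_0$ orthogonal to $B_0$. Then $D_0$ satisfies (12) with $B,B'=B_0\pm\varepsilon D_0$ for small $\varepsilon>0$. So does a nearby rational combination of the two increments, and hence so does an integer combination. This is impossible.

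*Step 3: counting dimensions.*

Let $\Pi$ be the identity in cases (a) and (b). In case (c), let $\Pi$ be the orthogonal projection whose kernel is the line from Step 2. Then $\Pi D=0$ for every loop.

Consider the orbit through the origin of the vector fields $(X_G,\Pi(GK^{\mathrm T}))$ in $(\zeta,\Pi M)$-space. Two paths that end at the same $\zeta$ combine into a loop, so they end at the same $\Pi M$. The projection of the orbit to $\mathbb R^q$ is thus continuous and injective. By invariance of domain, the orbit has dimension at most $q$.

By Step 1, $K$ is invertible at some point of the orbit. There the vector fields span a space of dimension at least $\operatorname{rank}\Pi$. Hence $q\ge p^2$ in (a) and (b), and $q\ge p^2-1$ in (c).

It remains to exclude $q=p^2$ when $p$ is even and $\Omega=GL(p)$. We assume this situation from now on.

*Step 4: a further integral is a function of $\zeta$.*

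Let $\mathcal L$ be the real span of the matrices $\Theta$ of all loops. It contains no nonzero symmetric positive semidefinite matrix $Q=\sum_\nu\alpha_\nu\Theta_\nu$. Otherwise, carousels at speeds $\alpha_\nu$ would have total input $Q$ and, by Step 2, periodic $E_j$. Since $\int\operatorname{tr}Q$ is unbounded, this contradicts Lemma 2.

Separate $\mathcal L$ from the compact convex set $\{Q=Q^{\mathrm T}\succeq0:\operatorname{tr}Q=1\}$. This gives a matrix $S$ orthogonal to $\mathcal L$ with $b^{\mathrm T}Sb>0$ for all $b\neq0$. In particular, $S$ is invertible.

Append $\dot k=\langle S,G\rangle$ to (9), and let $\mathcal O$ be the orbit through the origin in $(\zeta,M,k)$-space. Both $M$ and $k$ have zero increment around loops. As in Step 3, $\dim\mathcal O\le p^2$. So for every $z\in\mathcal O$, the vector space
$$\mathcal C_z=\big\{(P,\lambda)\in\mathbb R^{p\times p}\times\mathbb R:\ d\big(\langle P,M\rangle+\lambda k\big)=0\text{ on }T_z\mathcal O\big\}$$
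is nonzero. Evaluating the differential on the vector fields gives $\langle PK+\lambda S,G\rangle=0$ for all $G$. Thus
$$PK(\zeta)=-\lambda S\qquad\text{for }(P,\lambda)\in\mathcal C_z. \tag{13}$$

*Step 5: every nonzero $(P,\lambda)\in\mathcal C_z$ has $P$ invertible.*

Suppose $P$ is singular. Then $\lambda=0$ by (13), so $P\ne0$. Choose a unit vector $b$ with $b^{\mathrm T}P=0$, and apply the constant input $G=bb^{\mathrm T}$ from $z$.

The derivative of $\langle P,M\rangle$ along this vector field is $b^{\mathrm T}PKb$, which vanishes everywhere. The flow therefore preserves $\langle P,M\rangle$. It also carries tangent spaces of $\mathcal O$ onto tangent spaces. Hence $(P,0)\in\mathcal C_{z(s)}$ along the trajectory, and (13) gives $PK=0$ there.

Choose $B\in GL(p)$ such that $b^{\mathrm T}B$ is a nonzero row of $P$. Along the trajectory, $\dot E=b^{\mathrm T}BKb=0$. By Lemma 2 with $n=1$, $\zeta$ stays bounded, so the trajectory exists for all $s\ge0$. The same lemma bounds $\int_0^s\operatorname{tr}G=s$, a contradiction.

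*Step 6: parity.*

Let $\mathcal O_\pm$ be the set of $z\in\mathcal O$ for which $\mathcal C_z$ contains a pair with $\pm\det P>0$. By Step 5, these two sets cover $\mathcal O$. They are closed in $\mathcal O$: a limit of unit elements of $\mathcal C_{z_\nu}$, with $z_\nu\to z$, is a unit element of $\mathcal C_z$, and its determinant is nonzero by Step 5.

They are also disjoint. Suppose $\mathcal C_z$ contains pairs with $\det P_1>0>\det P_2$. Some convex combination has a singular first component, and is therefore zero by Step 5. So $P_2$ is a negative multiple of $P_1$. Since $p$ is even, their determinants have the same sign, a contradiction.

As $\mathcal O$ is connected, $\det P$ has one sign on all of $\mathcal O$. By (13),
$$\det P\,\det K=\lambda^p\det S,$$
so $\det K$ cannot take both signs at reachable points. But (11), applied to matrices $B$ with determinants of both signs, shows that it does. Hence $q\ge p^2+1$. ∎

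**Remark 3.** The lower bounds use only complete undirected graphs and smooth second-order lossless agents with quadratic storage. Passing from zero increments around loops to a function of the state is the classical construction for lossless systems [22]. Here it is applied to the controller, and shows that in (a) and (b) the controller must record all $p^2$ entries of $M$.

For linear diffusive couplings, the square in (4) plays no role.

**Corollary 2.** *Among protocols with $U=K(\zeta)\xi$, Theorem 2 remains true if the integral bound in (4) is replaced by a bound on the total time during which $|y_i-y_j|\ge1$.*

**Proof**: Protocols A, B and C have this form, and (4) implies the new bound. Conversely, the proof of Lemma 1 now bounds the time during which $|y_i-y_j|\ge2$. In the configurations of type II, take $\bar y=\sigma d_l/|d_l|$ with dwell time $\delta^4|d_l|^2\eta$, omitting those with $d_l=0$. Count each cycle as slow time $2\delta^4\eta$, as before.

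The agents $j\le n$ are still idle in type II. Since $U=K(\zeta)\xi$, the cancellation for agent $n+1$ is unchanged. Agents $n+1$ and $n+2$ are at distance $2$ for a total time tending to $\frac12\int\operatorname{tr}Q$. So Lemma 2 holds, and the lower bounds follow from it as before. ∎

**Remark 4.** For general $U$, neither idleness nor the integral bound can simply be dropped. Following [11], let $\Gamma(k)=\sum_n\chi_n(k)\Gamma_n$, with $(\Gamma_n)$ dense in the unit ball of matrices. Consider the first-order law
$$u_i=\nu_i\Gamma(k_i)y_i,\qquad \dot k_i=\nu_i|y_i|^2,\qquad \nu_i\ge0.$$
Then $\dot V_i\le g(k_i)\dot k_i$, where $g(k)=\max_{|b|=1}b^{\mathrm T}B_i\Gamma(k)b$. The primitive of $g$ is unbounded below as $k\to\infty$, so $k_i$ and $V_i$ are bounded.

With $\nu_i=1$, the law satisfies (4), but it is not idle and drives every output to zero. With $\nu_i=|\xi_i|^2$, it is idle and gives $|y_i||\xi_i|\to0$, hence consensus by (1). By Theorem 2, it then violates the integral bound when $p\ge2$. Both laws act by damping the agent's own output.

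## 5 Examples

We first show that approximate knowledge of a direction matrix is not enough for the classical coupling. Identify $\mathbb R^2$ with $\mathbb C$, and consider two agents joined by an undirected edge of unit weight:
$$\dot y_1=u_1,\qquad \dot y_2=\mathrm i\omega y_2+e^{\mathrm i\theta}u_2 .$$
Both are lossless with $V_i=|y_i|^2/2$. Their directions are $I$ and the rotation by $\theta$. Under $u_i=-\xi_i$, the characteristic polynomial is
$$s^2+(1+e^{\mathrm i\theta}-\mathrm i\omega)s-\mathrm i\omega.$$
For $0<\theta<\pi$ it has a root
$$s=\frac{\mathrm i\omega}{1+e^{\mathrm i\theta}}+O(\omega^2),\qquad \operatorname{Re}s=\frac\omega2\tan\frac\theta2+O(\omega^2).$$
So for every such $\theta$, however small, the network is unstable for small $\omega>0$. On the unstable mode $y_2-y_1=sy_1$, so the disagreement diverges too. Protocol C restores consensus for every $\omega$ when $|\theta|<\arctan(1/\sqrt2)$. Protocols A and B do so for every $\theta$.

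Next, consider agents whose actuator frames suffer unknown linear distortions. In the plane, uniform output consensus needs exactly three states per agent for small distortions, four for orientation-preserving ones, and five for arbitrary invertible ones. In three dimensions the numbers are eight, nine and nine. Knowing the orientation saves a state in the plane and none in space.

## 6 Conclusions

We determined the minimal order of smooth, identical protocols that are idle at agreement and achieve uniform output consensus of passive agents with unknown invertible direction matrices. It is $p^2$ in odd dimension and $p^2+1$ in even dimension, and $p^2-1$ states remain necessary under arbitrarily small uncertainty. The lower bounds do not cover nonsmooth or agent-specific protocols, or guarantees that depend on the agents' vector fields. Those cases, and the reduction of the large transient bounds of Protocols A and B, are left for future study.

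## References

[1] Y. Tang, Output consensus of nonlinear multi-agent systems with unknown control directions, arXiv:1508.03177, 2015.

[2] N. Chopra and M. W. Spong, Passivity-based control of multi-agent systems, in *Advances in Robot Control*, Springer, 2006.

[3] N. Chopra, Output synchronization on strongly connected graphs, *IEEE Trans. Automat. Control* 57, 2012.

[4] H. Bai, M. Arcak and J. Wen, *Cooperative Control Design*, Springer, 2011.

[5] R. D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, *Systems Control Lett.* 3, 1983.

[6] W. Chen, X. Li, W. Ren and C. Wen, Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function, *IEEE Trans. Automat. Control* 59, 2014.

[7] J. Peng and X. Ye, Cooperative control of multiple heterogeneous agents with unknown high-frequency-gain signs, *Systems Control Lett.* 68, 2014.

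[8] Q. Wang, H. E. Psillakis and C. Sun, Cooperative control of multiple agents with unknown high-frequency gain signs under unbalanced and switching topologies, arXiv:1805.02932, 2018.

[9] G. Wang, C. Wang, Z. Ding and Y. Ji, Distributed consensus of nonlinear multi-agent systems with mismatched uncertainties and unknown high-frequency gains, arXiv:2006.00762, 2020.

[10] C. I. Byrnes and J. C. Willems, Adaptive stabilization of multivariable linear systems, *Proc. 23rd IEEE Conf. Decision and Control*, 1984.

[11] B. Mårtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, *Systems Control Lett.* 6, 1985.

[12] S. Nikitin, A. Ilchmann and D. Prätzel-Wolters, Multiparameter, polynomial adaptive tracking for minimum phase systems, Report 77, Universität Kaiserslautern, 1992.

[13] S. R. Weller and G. C. Goodwin, Hysteresis switching adaptive control of linear multivariable systems, *IEEE Trans. Automat. Control* 39, 1994.

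[14] B. Zhou, X. Huang and Y. Song, Asymptotic tracking control of uncertain MIMO nonlinear systems with less conservative controllability conditions, arXiv:2208.01822, 2022.

[15] A. Glushchenko and K. Lastochkin, Exponentially stable adaptive control of MIMO systems with unknown control matrix, arXiv:2202.02749, 2022.

[16] Y. Xu, Y. Zhang and J.-F. Zhang, Parameter estimation and tracking control of MIMO linear systems without prior knowledge of control signs and parameter bounds, *IEEE Trans. Automat. Control*, 2025.

[17] C. I. Byrnes, U. Helmke and A. S. Morse, Necessary conditions in adaptive control, in *Modelling, Identification and Robust Control*, North-Holland, 1986.

[18] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[19] H. J. Sussmann, Orbits of families of vector fields and integrability of distributions, *Trans. Amer. Math. Soc.* 180, 1973.

[20] N. M. Boffi and J.-J. E. Slotine, Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction, *Neural Comput.* 33, 2021.

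[21] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[22] J. C. Willems, Dissipative dynamical systems, Part I: General theory, *Arch. Rational Mech. Anal.* 45, 1972.
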